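# The Cost of a Second Peak: Branch-and-Bound Trees for the Unit-Cost min-Knapsack Problem with Compactness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the min-Knapsack problem with compactness constraints, consecutive selected items must be at most $\Delta$ positions apart. Santini and Malaguti observed that their integer programme becomes much harder when the weights have two peaks. We prove that no rule for branching on variables can remove this difficulty, even with unit costs, where the problem is polynomially solvable. With $n$ items and one peak, the root bound proves optimality. With at most $k$ peaks, a tree with $\exp(O(\sqrt{kn}))$ leaves always exists. The exponent is tight up to a constant factor for $k\ge2$ and $2\le\Delta\le c\sqrt{n/k}$, where $c>0$ is an absolute constant. For $2\le\Delta\le\sqrt n$, a lower bound of $\exp(\Omega(\sqrt n))$ holds for the discretisation of every smooth density with two separated peaks that are both needed to meet the demand. For fixed $\Delta\ge2$ and histograms of $\nu n$ samples from such a density, with $\nu$ a large constant, the bound becomes $\exp(\Omega(n))$ with high probability. The lower bounds survive all valid knapsack inequalities and the semidefinite relaxation proposed for the problem. By contrast, adding a known family of separator inequalities gives trees with $O(n^2)$ leaves.

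**Keywords:** knapsack problems; branch-and-bound; lower bounds; compactness constraints.

## 1 Introduction

In this paper, we determine how far branch-and-bound can go on the formulation that Santini and Malaguti (2024) gave for the min-Knapsack Problem with Compactness Constraints. We work throughout with its unit-cost case, the 1c-mKPC.

An instance has items $1,\dots,n$, weights $w_j\ge0$, a demand $0<Q\le\sum_jw_j$ and an integer $\Delta\ge1$. A set of items is *compact* if its consecutive elements differ by at most $\Delta$. We seek the minimum size $\mathrm{OPT}$ of a compact set $S$ with $w(S)=\sum_{j\in S}w_j\ge Q$. Writing $\kappa_{ij}=\lfloor (j-i-1)/\Delta\rfloor$, the stronger of their two formulations is

$$\min\ \sum_{j=1}^n x_j \tag{1}$$

$$\text{subject to }\ \sum_{j=1}^n w_jx_j\ge Q \tag{2}$$

$$\kappa_{ij}(x_i+x_j-1)\le\sum_{l=i+1}^{j-1}x_l\qquad\forall\, i<j \tag{3}$$

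$$x\in\{0,1\}^n. \tag{4}$$

A *window* is a run of $\Delta$ consecutive items. A set is compact exactly when it meets every window lying strictly between its first and last items. In particular, a compact set $S$ with $\min S\le i<j\le\max S$ has at least $\kappa_{ij}$ items strictly between $i$ and $j$.

### 1.1 Instances from statistics

In change-point detection, the weights are posterior probabilities and a solution is a credible set. Santini and Malaguti generate test instances as histograms of samples from one Gaussian (OnePeak) or two (TwoPeaks). Their branch-and-cut algorithm solves the former in a fraction of a second on average. It fails to solve several of the latter within an hour, even with unit costs, although their dynamic programme takes milliseconds. They trace the difference to the many fractional values in the linear relaxation. This leaves open whether better branching decisions would remove it.

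We use two notions of peak. A weight vector has *at most $k$ peaks* if the items can be split into at most $k$ intervals, on each of which the weights first weakly increase and then weakly decrease. The second notion describes the statistical instances.

**Definition.** A continuously differentiable probability density $f$ on $[0,1]$ is *two-peaked at level $q$* if there are $0\le y_1<y_2<y_3<y_4\le1$ and $\theta>0$ such that:

1. $f\ge\theta$ on $[y_1,y_2]\cup[y_3,y_4]$, and $f<\theta$ somewhere in $(y_2,y_3)$;
2. $\int_{y_1}^{y_2}f+\int_{y_3}^{y_4}f>q$;
3. $\int_0^{y_3}f<q$ and $\int_{y_2}^1f<q$.

Thus, the peaks are separated by a valley and together exceed the demand, but neither side suffices alone. An example at $q=0.95$ is the equal mixture of two Gaussians truncated to $[0,1]$, with centres $1/3$ and $2/3$ and a common standard deviation of at most $1/16$. Here the two intervals extend two standard deviations to either side of each centre.

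We scale probabilities by $n$. The demand is $Q=qn$, the *bin* of item $j$ is $[(j-1)/n,j/n]$, and the *discretisation* of $f$ is
$$\bar w_j=n\int_{(j-1)/n}^{j/n}f .$$

### 1.2 Related problems

Exponential lower bounds for branch-and-bound go back to Jeroslow (1974) and Chvátal (1980). Dey, Dubey and Molinaro (2023) treat general disjunctions, and Dey and Shah (2022) give hard instances of lot-sizing, another problem solved efficiently by dynamic programming. We know of no earlier bound on tree size for the compactness formulation. Our counting argument is in the style of the Prover–Delayer game of Pudlák and Impagliazzo (2000).

The closest work on the problem itself is that of Villuendas, Besançon and Malick (2025). They introduce a matrix $X$ representing $xx^\top$ and replace (3) with $\kappa_{ij}X_{ij}\le\sum_{i<l<j}X_{ll}$. They then add positive semidefiniteness, quadratic inequalities and knapsack cuts. Our lower bounds apply to this relaxation.

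Compactness can also be imposed by the *window inequalities*
$$x_i+x_j-1\le\sum_{l\in W}x_l\qquad\text{for every window }W\text{ strictly between }i\text{ and }j. \tag{5}$$
These are node-separator inequalities (Fischetti et al. 2017; Wang, Buchanan and Butenko 2017). Our upper bounds also use the classical total unimodularity of interval matrices, together with Lagrangian duality. Brank and Hočevar (2026) recently used that combination for interval stabbing.

### 1.3 Tree complexity

A *tree* branches at each internal node on $x_j=0$ or $x_j=1$, for an arbitrary item $j$. A node is *closed* if its relaxation has no solution of value at most $\mathrm{OPT}-1$. We therefore give the solver an optimal incumbent and let it round bounds up. Let $\tau$ be the minimum number of leaves of a tree whose leaves are all closed by the linear relaxation of (1)–(4).

For lower bounds we allow a stronger *moment relaxation*. It minimises $\mathbb E|S|$ over random sets $S$ that always satisfy $w(S)\ge Q$ and the branching decisions, subject to
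$$\kappa_{ij}\Pr(i,j\in S)\le\sum_{l=i+1}^{j-1}\Pr(l\in S)\qquad\forall\, i<j. \tag{6}$$

Put $x=\mathbb E\,\mathbf 1_S$ and $X=\mathbb E\,\mathbf 1_S\mathbf 1_S^\top$. Then $x$ satisfies (3), because $X_{ij}\ge x_i+x_j-1$. The pair $(x,X)$ also satisfies every convex constraint valid for the binary solutions of (2) at the node. Hence the moment relaxation is at least as strong as the linear one with all knapsack cuts, and as the strengthened semidefinite relaxation above.

Let $\tau^*(g)$ be the minimum number of leaves of a tree in which no leaf has a moment solution of value at most $\mathrm{OPT}-g$. Write $\tau^*=\tau^*(1)$. Then $\tau\ge\tau^*\ge\tau^*(g)$ for $g\ge1$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Every instance with one peak has $\tau=1$. Every instance with at most $k$ peaks has $\tau\le\exp(C\sqrt{kn})$.*

*(b) If $k\ge2$ and $2\le\Delta\le c\sqrt{n/k}$, some instance with $n$ items and at most $k$ peaks has $\tau^*\ge\exp(c\sqrt{kn})$.*

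For two peaks, no specially designed instance is needed.

**Theorem 2.** *Let $f$ be two-peaked at level $q$. There is $c>0$, depending only on $f$ and $q$, such that the following holds for all large $n$. If $\Delta\ge2$, $\max\{\sqrt n,\Delta\}\le D\le cn$, $\|w-\bar w\|_1\le D/\Delta$ and $Q=qn$, then*
$$\tau^*(D/\Delta)\ge\exp(cn/D).$$

Take $w=\bar w$, $D=\sqrt n$ and $2\le\Delta\le\sqrt n$. If $f$ has finitely many monotone pieces, Theorems 1(a) and 2 show that both $\tau$ and $\tau^*$ are $\exp(\Theta(\sqrt n))$. For fixed $\Delta\geq 2$, taking $D=2\delta\Delta n$ shows that even a relative gap of $\delta$ requires $\exp(\Omega(1/\delta))$ leaves, for $\delta$ between $n^{-1/2}$ and a small constant.

Sampling noise increases the lower bound.

**Theorem 3.** *Fix $\Delta\ge2$ and a density $f$ that is two-peaked at level $q$. There are $c,\nu>0$ with the following property. Draw $N\ge\nu n$ independent samples from $f$, let $w_j$ be $n/N$ times the number in bin $j$, and let $Q=qn$. With probability tending to one as $n\to\infty$,*
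$$\tau^*\ge\exp\Big(c\sqrt n+c\,n\sqrt{n/N}\Big).$$

Finally, these lower bounds are caused by the formulation.

**Proposition 4.** *If inequalities (5) are added to the linear relaxation, every instance has a tree with at most $n(n+1)/2+1$ leaves, all closed.*

## 2 Lower bounds

In this section, we give a general criterion for a large tree and apply it to the three families of instances. We assume $\Delta\ge2$.

### 2.1 Switches

A *bridge* from $p$ to $p'$ is a set $X$ of items in $(p,p')$ such that $X\cup\{p,p'\}$ is compact.

Let $T$ be compact, let $p<p'$ belong to $T$, and put $X=T\cap(p,p')$. A *switch with gain $\gamma>0$* on the interval $(p,p')$ consists of $X$ and two further sets $Y,Z$ such that:

- $Y$ is a bridge from $p$ to $p'$, with $Y\cap X=\emptyset$ and $w(Y)\ge w(X)$;
- $Z\subseteq X\cup Y$, $|Z|=|X|$ and $w(Z)\ge w(X)+\gamma$;
- either $|Y|=|X|$, in which case the switch is *balanced*, or $|Y|=|X|+1$ and $Z\cap X=\emptyset$.

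The two bridges let us answer a branching question either way. The set $Z$ need not be a bridge, and supplies weight that the relaxation cannot rule out.

**Lemma 5.** *Suppose that a compact set $T$ has $G$ switches with gain $\gamma$ on disjoint open intervals. Put $s=0$ if all are balanced, and $s=1$ otherwise. If an integer $0\le m\le G/2$ satisfies*
$$|T|+sm\le\mathrm{OPT}-g\qquad\text{and}\qquad w(T)+\gamma\lfloor G/6\rfloor\ge Q,$$
*then $\tau^*(g)\ge2^m$.*

*Proof.* We walk down a tree while maintaining a compact set $T'$. Initially $T'=T$ and all switches are *intact*. Suppose that the current node branches on $x_j$.

- If $j\in X\cup Y$ for an intact switch, choose the child by a fair coin. Exactly one of $X,Y$ agrees with the outcome. Use that bridge in $T'$, and declare the switch no longer intact.
- Otherwise, go to the child that agrees with $T'$.

All decisions made so far agree with $T'$, and none concerns the set $X\cup Y$ of an intact switch.

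Consider a node reached after at most $m$ tosses. We have $|T'|\le\mathrm{OPT}-g$ and $w(T')\ge w(T)$, and at least $G/2$ switches are intact. For each of these, let $X'=Y$ if it is balanced and $X'=X$ otherwise. The sets $X,X',Z$ have equal size and weight at least $w(X)$. No item belongs to all three, and the first two are bridges.

Number the intact switches. Form $S_0,S_1,S_2$ from $T'$ by using $X,X',Z$ in cyclic order along them, with the three possible starting points. Each $S_i$ respects the branching decisions and has size $|T'|$. Each uses at least $\lfloor G/6\rfloor$ sets $Z$, so its weight is at least $Q$.

Let $S$ be uniform on these three sets. We verify (6) for $i<j$ with $\Pr(i,j\in S)>0$.

Suppose first that neither item is in the interval of an intact switch. Each such interval is then contained in $(i,j)$ or disjoint from it. Thus $S$ always has $|T'\cap(i,j)|\ge\kappa_{ij}$ items between $i$ and $j$.

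Otherwise, $\Pr(i,j\in S)\le2/3$. Let $T''$ be obtained from $T'$ by using $X'$ in every intact switch. Both sets are compact and have the same first and last items as $S$. Moreover,
$$\mathbb E\,\mathbf 1_S\ge(\mathbf 1_{T'}+\mathbf 1_{T''})/3.$$
The right-hand side of (6) is therefore at least $2\kappa_{ij}/3$.

The node has a moment solution of value at most $\mathrm{OPT}-g$, so it is not a leaf. Every leaf is consequently reached with probability at most $2^{-m}$, and there are at least $2^m$ leaves. $\square$

**Ladders.** Let $r\ge1$ and $p'=p+(2r+1)\Delta-1$. The *ladder* from $p$ to $p'$ has the $2r$ *rungs* $\{p+i\Delta-1,\ p+i\Delta\}$, for $i=1,\dots,2r$. The left items of the rungs form a bridge, and so do the right items. Call these two disjoint bridges $X$ and $Y$, in either order.

Suppose that weights $v$ are monotone on $(p,p')$ and change by at least $\rho$ from each item to the next. Let $Z$ be the union of the $r$ rungs at the heavier end. Pairing its $2r$ items with those $r\Delta$ positions away gives
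$$v(Z)-\frac{v(X)+v(Y)}2=\frac{v(Z)-v((X\cup Y)\setminus Z)}2\ge\rho r^2\Delta. \tag{7}$$
With $X$ the lighter bridge, this is a balanced switch for $v$.

### 2.2 Instances with many peaks

*Proof of Theorem 1(b).* Number the items $0,\dots,n-1$, and set
$$h=k-1,\qquad u=\left\lfloor\frac{\sqrt{(n-1)/h}}{18\Delta}\right\rfloor,\qquad r=108u,\qquad R=u\Delta\big((2r+1)\Delta-1\big).$$
For $c\le1/54$ we have $u\ge3$. Also $R\le324u^2\Delta^2$, so $hR\le n-1$.

Split items $1,\dots,hR$ into $h$ ramps, each with weights $1/R,2/R,\dots,1$. Then set the weights of items $0$ and $hR$ to $n$, and give weight zero to all items after $hR$. There are at most $k$ peaks. Let
$$T_0=\{0,\Delta,2\Delta,\dots,hR\},\qquad Q=w(T_0)+hu+1.$$

Since $Q\ge2n$, every feasible set $S$ contains $0$ and $hR$. It therefore meets every window $(i\Delta,(i+1)\Delta]$ up to $hR$. The heaviest item of that window belongs to $T_0$, and any additional item weighs at most one. Thus $w(S)\le w(T_0)+|S|-|T_0|$, which gives $\mathrm{OPT}\ge|T_0|+hu+1$.

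Cover each ramp with $u\Delta$ consecutive ladders of $2r$ rungs. Let $T$ contain their endpoints and their lighter bridges. Counting gives $|T|=|T_0|+hu\le\mathrm{OPT}-1$. The set $T$ meets each of the above windows and loses at most $\Delta/R$ in each relative to $T_0$. Hence $w(T)\ge w(T_0)-h$.

By (7), there are $G=hu\Delta\ge6$ balanced switches with gain $\gamma=r^2\Delta/R\ge36/\Delta$. Since $\lfloor G/6\rfloor\ge G/12$,
$$w(T)+\gamma\lfloor G/6\rfloor\ge w(T_0)-h+3hu\ge Q.$$
This also shows that the total weight is at least $Q$. Lemma 5 gives $\tau^*\ge2^{\lfloor G/2\rfloor}$, and $G\ge\sqrt{h(n-1)}/36\ge\sqrt{kn}/72$. $\square$

### 2.3 Two-peaked densities

Fix $f$ and $q$ as in the definition. Choose $F\ge1$ bounding both $f$ and $|f'|$. Choose $\beta>0$ such that the inequalities in conditions 2 and 3 hold with margin $4\beta$.

The density takes values strictly between $0$ and $\theta$ while descending into the valley. By the mean value theorem and continuity of $f'$, there are $\alpha,\eta>0$ and a closed interval in $(y_2,y_3)$, of length $4\alpha\le\beta/F$, on which
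$$\eta\le f\le\theta-\eta\qquad\text{and}\qquad f'\le-\eta.$$
Let $J$ consist of the items whose bins lie in this interval. Along $J$, the weights $\bar w_j$ decrease by at least $\eta/n$ per item.

Write $E=\|w-\bar w\|_1$. Let $S^*$ have maximum weight among compact sets of size $\mathrm{OPT}$. We first show that it crosses $J$ with few unnecessary items.

**Lemma 6.** *Suppose that $n$ is large, $E\le\beta n$ and $\Delta\le\alpha n$. Then $S^*$ has at least $\beta n/F$ items on each side of $J$. Its first and last items $p,p'$ in $J$ satisfy $p'-p\ge\alpha n$, and*
$$|S^*\cap(p,p')|=\kappa_{pp'}+e\qquad\text{with}\qquad 0\le e\le(E+F)/\eta.$$
*Replacing $S^*\cap(p,p')$ by any other bridge reduces its $\bar w$-weight by at most $2F+e\theta$.*

*Proof.* We have $\bar w(S^*)\ge(q-\beta)n$. By condition 3, the items of $S^*$ with bins in $[0,y_2]$ have $\bar w$-weight at least $3\beta n-F\ge\beta n$. There are thus at least $\beta n/F$ of them. The same holds for $[y_3,1]$. Compactness then gives $p'-p\ge4\alpha n-2\Delta-3\ge\alpha n$.

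Let $H$ contain the items with bins in $[y_1,y_2]$ or $[y_3,y_4]$. Deleting the first item of $S^*$ leaves a compact set of weight less than $qn$. Hence $\bar w(S^*)\le qn+E+F$. Since $\bar w(H)\ge(q+4\beta)n-4F$, the set $H\setminus S^*$ has at least $\beta n/F\ge|J|$ items.

These items can be added one at a time without violating compactness. Indeed, an item between the current first and last items can always be added. If a missing item of $H$ lies beyond an end, the item immediately beyond that end also belongs to $H$, because the set reaches both $[0,y_2]$ and $[y_3,1]$.

Put $K=\kappa_{pp'}$ and $W_0=\sum_{i=1}^K\bar w_{p+i\Delta}$. Every bridge $B$ from $p$ to $p'$ meets the windows $(p+(i-1)\Delta,\ p+i\Delta]$, for $i=1,\dots,K$. Within a window, $\bar w$ varies by at most $F\Delta/n$. Therefore
$$W_0-F\le\bar w(B)\le W_0+F+(|B|-K)(\theta-\eta). \tag{8}$$
This proves the last assertion.

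Now replace the bridge of $S^*$ by $\{p+\Delta,\dots,p+K\Delta\}$ and add $e\le|J|$ items of $H\setminus S^*$. The result is compact and has size $\mathrm{OPT}$. By (8), its $w$-weight exceeds that of $S^*$ by at least $e\eta-F-E$. The choice of $S^*$ gives $e\le(E+F)/\eta$. $\square$

*Proof of Theorem 2.* We choose a large constant $\Lambda\ge1$ below, and then take $c$ small enough that Lemma 6 applies and $D\le\alpha n/(120\Lambda)$. Set $r=\lceil\Lambda D/\Delta\rceil$. A ladder with $2r$ rungs has length between $2\Lambda D$ and $5\Lambda D$.

Starting from $p$, place as many consecutive ladders as fit before $p'$. Their number $G_0$ satisfies
$$\frac{\alpha n}{10\Lambda D}\le G_0\le\frac nD\le D.$$
Take their endpoints and their $w$-lighter bridges, and continue in steps of $\Delta$ from the last endpoint until reaching $p'$. Each ladder is one position shorter than a multiple of $\Delta$. The resulting bridge from $p$ to $p'$ thus has at most $\kappa_{pp'}+\lceil G_0/\Delta\rceil$ items.

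Substitute this bridge into $S^*$, and delete the first $\lceil G_0/\Delta\rceil+\lceil D/\Delta\rceil$ items of the resulting set. For small $c$ and large $n$, all deleted items precede $J$. We obtain a compact set $T$ with $|T|\le\mathrm{OPT}-D/\Delta$ and
$$w(T)\ge qn-2E-2F-e\theta-F\big(\lceil G_0/\Delta\rceil+\lceil D/\Delta\rceil\big)\ge qn-AD/\Delta.$$
The constant $A$ depends on $f$ and $q$, but not on $\Lambda$.

Put $\gamma=\eta\Lambda^2D^2/(2n\Delta)$. By (7), each ladder gains at least $2\gamma$ over the mean of its two bridges, measured in $\bar w$. It is therefore a balanced switch with gain $\gamma$ for $w$ whenever the sum of $|w_j-\bar w_j|$ over its interior is at most $2\gamma$.

At most $E/(2\gamma)\le n/(\eta\Lambda^2D)$ ladders fail this test. For $\Lambda\ge20/(\alpha\eta)$, this leaves
$$G\ge\frac{\alpha n}{20\Lambda D}\ge6$$
switches. If also $\Lambda\ge480A/(\alpha\eta)$, then
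$$\gamma\lfloor G/6\rfloor\ge\frac{\gamma G}{12}\ge\frac{\alpha\eta\Lambda D}{480\Delta}\ge\frac{AD}{\Delta}.$$
Lemma 5, with $g=D/\Delta$ and $m=\lfloor G/2\rfloor$, completes the proof. $\square$

### 2.4 Histograms

With sampled weights, switches can be much shorter: their gain comes from fluctuations between neighbouring items.

*Proof of Theorem 3.* Put $\sigma=\sqrt{n/N}\le\nu^{-1/2}$. Since $\operatorname{Var}(w_j)\le\sigma^2\bar w_j$, the Cauchy–Schwarz inequality gives $\mathbb E E\le\sigma n$. Changing one sample changes $E$ by at most $2n/N$. The bounded-differences inequality (McDiarmid 1989) then gives
$$\Pr(E>2\sigma n)\le\exp(-n/2).$$
We henceforth assume $E\le2\sigma n$, and take $\nu$ large enough that $E\le\beta n$.

If $\sigma n\le\sqrt n/(2\Delta)$, Theorem 2 with $D=\sqrt n$ proves the claim. We may thus assume $\sigma n>\sqrt n/(2\Delta)$, so that $N<4\Delta^2n^2$. It remains to prove $\tau^*\ge\exp(\Omega(\sigma n))$.

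**Rising blocks.** Split $J$, apart from a remainder, into blocks of $3\Delta$ consecutive items. Call a block *rising* if $w_{j+1}\ge w_j+\sigma$ throughout it. For large $n$ we have $F/n\le\sigma$. A block is then rising if its $i$-th item $j$ satisfies
$$(w_j-\bar w_j)/\sigma\in[3i,3i+1]\qquad\text{for all }i=1,\dots,3\Delta.$$

Temporarily replace the bin counts by independent Poisson variables with the same means. On $J$, these means are at least $\eta\nu$, and $\bar w_j\in[\eta,F]$. The central limit theorem for Poisson variables shows that, for all large $\nu$, a block is rising with probability at least a positive constant independent of $\nu$.

By independence and the Chernoff bound, there are at least $\xi n$ rising blocks except with probability $\exp(-\Omega(n))$. Here $\xi>0$ depends only on $f,q,\Delta$. Conditioning the Poisson total to equal $N$ recovers the histogram and multiplies the failure probability by $O(\sqrt N)=O(n)$. The same conclusion therefore holds for the histogram.

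**Switches.** Use the notation of Lemma 6. The $\kappa_{pp'}+e+1$ gaps of $S^*$ between $p$ and $p'$ fall short of $\Delta$ by a total of less than $(e+1)\Delta$. Hence fewer than $2(e+1)$ of them have length one. Since $e=O(\sigma n+1)$, taking $\nu$ large leaves $G\ge\xi n/2$ rising blocks containing no such gap.

In each of these blocks, $S^*$ has an item $j$ in the middle third. Its predecessor and successor in $S^*$ lie in the block, at distance at least two from $j$. On the interval between them, the sets
$$X=\{j\},\qquad Y=\{j-1,j+1\},\qquad Z=\{j+1\}$$
form a switch with gain $\sigma$.

**Making room for extra items.** Let $m=\lfloor\xi\sigma n/(300F\Delta)\rfloor$ and $L=(m+1)\Delta$, so that $L=\Omega(\sqrt n)$. The number of samples in any $L$ consecutive bins is binomial with mean at most $FLN/n$. By the Chernoff bound, it exceeds $6FLN/n$ with probability at most $2^{-6L}$. With probability tending to one, every interval of $L$ items therefore weighs at most $6FL$.

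Obtain $T$ by deleting the first $m+1$ items of $S^*$. They lie in such an interval and, for large $\nu$, precede $J$. For large $n$,
$$|T|+m=\mathrm{OPT}-1,\qquad m\le G/2,\qquad w(T)\ge qn-6FL\ge qn-\sigma\lfloor G/6\rfloor.$$
Lemma 5 gives $\tau^*\ge2^m$. $\square$

## 3 Upper bounds

In this section, all bounds come from the linear relaxation. To *scan* a sequence of items means to branch on them in order until one is fixed to one, using existing values for variables already fixed.

### 3.1 Fixing the endpoints

Scan from the left and then from the right. This produces one infeasible node with all variables zero, and one node for each choice $a\le b$ of the first and last selected items.

Let $P_{ab}\subseteq[0,1]^n$ be defined by $x_a=x_b=1$, by $x_j=0$ outside $[a,b]$, and by $\sum_{l\in W}x_l\ge1$ for all windows $W\subseteq(a,b)$. Its integer points are the compact sets with endpoints $a,b$.

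The window constraints and the constraint $\sum_jx_j\le\mathrm{OPT}-1$ form, up to signs, an interval matrix. Such matrices are totally unimodular (Schrijver 1986), so the polytope they define is integral. None of its integer points reaches weight $Q$. Hence
$$x\in P_{ab}\ \text{ and }\ \sum_jx_j\le\mathrm{OPT}-1\quad\Longrightarrow\quad w^\top x<Q. \tag{9}$$

*Proof of Proposition 4.* At node $(a,b)$, inequalities (5) imply $x\in P_{ab}$. By (9), the node is closed. $\square$

**Short window inequalities do not suffice.** Theorem 2 remains true if we add all inequalities (5) with $j-i\le D$. To see this, consider the marginals $x$ in the proof of Lemma 5, and suppose that $x_i,x_j>0$. If $i$ or $j$ is inside an intact switch, the left-hand side of (5) is at most $2/3$, while the window has mass at least $2/3$. Otherwise, no intact switch meets $[i,j]$, since the ladders are longer than $D$. On that interval, $x$ agrees with the compact set $T'$.

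### 3.2 Branching along a monotone piece

Without (5), we must recover enough of their effect by branching. The next lemma explains the square root: the relevant nodes are counted by integer partitions.

**Lemma 7.** *Number an interval of items $0,\dots,L$, with $L\ge1$. Suppose that $x_0=x_L=1$ are fixed and the intervening variables are free. There is a tree on these variables with at most $2L^4\exp(\pi\sqrt{2L/3})$ leaves such that, at each leaf, every $x\in[0,1]^n$ satisfying (3) and the branching decisions has*
$$M(y):=\sum_{j=1}^yx_j\ge\lfloor y/\Delta\rfloor\qquad\forall\,0\le y<L. \tag{10}$$

*Proof.* We maintain a state $(p,d)$, initially $(0,0)$, with the following properties:

- $p$ is the last item before $L$ that is fixed to one;
- $d\ge0$, and $\Delta$ divides $p+d$;
- the constraints imply $M(p)\ge(p+d)/\Delta$, and imply (10) for $y\le p$.

Since $M$ is nondecreasing, (10) then holds for all $y<p+d+\Delta$. If $p+d+\Delta\ge L$, we stop. Otherwise, call the state *active* and put $r=1+\lfloor d/\Delta\rfloor$. Scan from right to left the window ending at $p+r\Delta$. This window lies in $(p,L)$.

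If the whole window is zero, scan outwards on both sides to the nearest selected items. This creates at most $L^2$ leaves. Each violates (3), since two selected items more than $\Delta$ apart have only zeros between them.

Otherwise, we find $p'=p+r\Delta-e$ with $0\le e<\Delta$. As $\kappa_{pp'}=r-1$, constraint (3) gives
$$M(p')\ge M(p)+r\ge(p'+d+e)/\Delta.$$
Moreover, $p'\le p+d+\Delta$, so (10) holds up to $p'$. We continue with state $(p',d+e)$.

Consider an active state reached through $(p_0,d_0),\dots,(p_m,d_m)$. The sequence $d_i$ is nondecreasing. The step from state $i$ increases $p+d$ by $r\Delta\ge d_i+1$. Therefore
$$\sum_{i=0}^{m-1}(d_i+1)\le p_m+d_m<L.$$
The numbers $d_0+1,\dots,d_{m-1}+1$ thus form a partition of an integer smaller than $L$. This partition and one of at most $\Delta$ choices for $d_m$ determine the state's entire history.

An integer at most $L$ has at most $\exp(\pi\sqrt{2L/3})$ partitions (Apostol 1976, Chapter 14). There are consequently at most $\Delta L\exp(\pi\sqrt{2L/3})$ active states, each producing at most $\Delta+L^2$ leaves directly. If any active state exists, then $\Delta<L$, and the bound follows. $\square$

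### 3.3 Combining the pieces

*Proof of Theorem 1(a).* Put $t=\mathrm{OPT}-1$. With one peak, the $t$ heaviest items can be chosen to form an interval. Their weight is less than $Q$, and no $x\in[0,1]^n$ with $\sum_jx_j\le t$ has larger weight. The root is closed.

For general $k$, first fix the endpoints $a,b$. The smallest compact set with these endpoints has $\kappa_{ab}+2$ items if $a<b$, and one item if $a=b$. If this number exceeds $t$, the node is already closed by (3) and the fixed variables. Otherwise, (9) and linear programming duality give $\lambda\ge0$ such that
$$\lambda t-\hat c(S)<Q\quad\text{for every compact }S\text{ with endpoints }a,b,\qquad\text{where }\hat c_j=\lambda-w_j. \tag{11}$$

Split $[a,b]$ into at most $4k$ pieces. On each, $\hat c$ is monotone and is either nonnegative throughout or nonpositive throughout. Scan every piece from both ends to find its first and last selected items, if any.

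On each nonnegative piece with two distinct such items, apply Lemma 7 between them, starting at the end where $\hat c$ is larger. Constraints (3) are symmetric under reversal, so either direction is allowed.

Consider a resulting leaf with a feasible point $x$. Build a set $S$ by taking the first and last selected items of every piece and joining them as follows:

- On a nonpositive piece, take all intervening items. Their total $\hat c$-cost is at most that of $x$ on those items.
- On a nonnegative piece, take every $\Delta$-th item from the starting end.

In the second case, use the numbering of Lemma 7 and set $\hat c_L=0$ for this calculation. Summation by parts and (10) give
$$\sum_{j=1}^{L-1}\hat c_jx_j=\sum_{y=1}^{L-1}(\hat c_y-\hat c_{y+1})M(y)\ge\sum_{i\ge1:\ i\Delta<L}\hat c_{i\Delta}.$$
Consequently $\hat c(S)\le\hat c^\top x$.

Between the selected parts of successive nonempty pieces, all variables are zero. Feasibility in (3) forces these gaps to be at most $\Delta$, so $S$ is compact. If $\sum_jx_j\le t$, then (11) yields
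$$w^\top x=\lambda\sum_jx_j-\hat c^\top x\le\lambda t-\hat c(S)<Q,$$
a contradiction. Every leaf is therefore closed.

A piece with $n_i$ items multiplies the number of leaves by at most
$$(n_i+1)^2\cdot2n_i^4\exp\big(\pi\sqrt{2n_i/3}\big)=\exp(O(\sqrt{n_i})).$$
There are $O(n^2)$ endpoint choices, and $\sum_i\sqrt{n_i}\le\sqrt{4kn}$. Hence $\tau\le\exp(O(\sqrt{kn}))$, with a constant independent of $\Delta$. $\square$

## 4 Conclusions

For the unit-cost problem and branching on variables, the number of peaks determines the worst-case tree size of formulation (1)–(4). One peak requires no branching, while $k\ge2$ peaks require $\exp(\Theta(\sqrt{kn}))$ leaves when $2\le\Delta\le c\sqrt{n/k}$. Smooth two-peaked densities already attain the bound for $k=2$. Knapsack cuts and the existing semidefinite relaxation do not change this order of growth, whereas window inequalities reduce it to $O(n^2)$.

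The results are asymptotic and do not predict running times for the original test set, which has $n\le600$ and $N=5000$. The lower bounds do not cover general-purpose cuts derived from (3), conflict learning, or branching on general disjunctions. We also leave open whether the exponent in Theorem 3 is tight when $N$ grows faster than $n$.
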